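# The worst-case rate of convergence of the hybrid shifted variable metric method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vlček and Lukšan proved that shifted variable metric methods converge globally on uniformly convex functions if the update parameter obeys a safeguard containing a constant $C$. We show that this theorem cannot be improved to a linear rate.

Let the relative shift be a constant $\mu\in(1/2,1)$ and let $\kappa>1/(2\mu-1)$. We construct a strictly convex quadratic in three variables with condition number $\kappa$, a starting point and arbitrarily accurate Wolfe steps for which the safeguarded shifted BFGS method, started with the unit matrix, has error at least $ck^{-K/(1+C)}$. Here $K$ does not depend on $C$, and an upper bound of the same form always holds. The example extends to one of their limited-memory methods. The rate is linear in two variables, and also when $\kappa(2\mu-1)<1$. An arbitrarily small decrease of one coefficient in the safeguard gives a linear rate for all admissible shifts.

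**Keywords**

Unconstrained minimization, shifted variable metric methods, limited-memory methods, rate of convergence, lower bounds

## 1 Introduction

A line search variable metric (VM) method minimizes $f:\mathcal R^N\to\mathcal R$ by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad d_k=-H_kg_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. We write $f_k=f(x_k)$, $f^\star=\min f$ and $y_k=g_{k+1}-g_k$. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.2}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We often drop the index $k$ and write $+$ and $-$ for $k+1$ and $k-1$.

The shifted VM methods were introduced by Vlček and Lukšan [7]. With unit scaling and correction parameters they are given by $\zeta_1=1$, $A_1=0$ and

$$H=\zeta I+A,\qquad \zeta_+=\sigma=\mu b/\hat a,\qquad \tilde s=s-\sigma y, \tag{1.3}$$

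$$A_+=A^F\triangleq A+\frac{\tilde s\tilde s^T}{\tilde b}-\frac{Ayy^TA}{\bar a}+\frac{\eta}{\bar a}qq^T,\qquad q=\frac{\bar a}{\tilde b}\tilde s-Ay. \tag{1.4}$$

Here $b=s^Ty$, $\hat a=y^Ty$, $\bar a=y^TAy$, $\tilde b=\tilde s^Ty=(1-\mu)b$ and $\eta\ge0$. Terms divided by $\bar a$ are read as zero if $\bar a=0$. The matrices $A_k$ are positive semidefinite, and $A_+y=\tilde s$, $H_+y=s$. The value $\eta=1$ gives the shifted BFGS method.

**Assumption 1.1.** *The function $f$ is twice continuously differentiable and the eigenvalues of its Hessian lie in $[\underline G,\overline G]\subset(0,\infty)$. We put $\kappa=\overline G/\underline G$ and $\chi=(\kappa-1)/(\kappa+1)$.*

**Assumption 1.2.** *The relative shifts satisfy $0<\underline\mu\le\mu_k\le\overline\mu<1$.*

The convergence theory in [7] rests on a special case of the safeguard

$$\eta_k|q_k|^2\le C_k\frac{\bar a_k}{\tilde b_k}|\tilde s_k|^2+\omega|A_ky_k|^2,\qquad C_k\ge0. \tag{1.5}$$

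**Theorem 1.1** ([7, Theorem 3.5]). *Let Assumptions 1.1 and 1.2 hold. If the method (1.1)–(1.4) satisfies (1.5) with $\omega=1$ and a constant $C_k=C$, then $\liminf|g_k|=0$.*

By the *hybrid method* we mean the choice closest to the shifted BFGS update: $\eta_k$ is the largest number in $[0,1]$ satisfying (1.5) with $\omega=1$.

We determine how far Theorem 1.1 can be improved. Put

$$T_k=\sum_{l=1}^k(1+C_l).$$

Suppose that $N\ge3$, that $\mu$ is constant with $\kappa(2\mu-1)>1$, and that $C_k/T_k\to0$. For the hybrid method, $\log\big((f_1-f^\star)/(f_{k+1}-f^\star)\big)$ is always at least a multiple of $\sum_{l\le k}1/T_l$. Our main result, Theorem 3.1, gives a run on a quadratic function for which it is at most another multiple of this sum, plus a constant. This has three consequences under the stated restrictions.

- For constant $C$, the worst-case rate is a power of $k$ with exponent of order $1/(1+C)$. The number of iterations needed for accuracy $\tau$ can thus grow like a power of $1/\tau$, and this power is proportional to $1+C$.
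- The constant $C$ can be replaced by a sequence $C_k$ exactly when $\sum1/T_k=\infty$.
- The coefficient $\omega=1$ is critical. With constant $C$, every $\omega\in[0,1)$ gives a linear rate, while Theorem 1.1 becomes false for every $\omega>1$.

The lower bound uses a specially chosen starting point and stepsizes, whose relative error can be made as small as desired. We do not prove it for the exact line search, and we leave the case $\kappa(2\mu-1)=1$ open. It concerns constant shifts, not the adaptive rule recommended in [7].

The closest earlier observation is in [7, Section 3.2]. It is argued there heuristically that a dominant part of $A$ can grow geometrically for large $\mu$, and the experiments with the unsafeguarded method show failures from $\mu=1/2$ on. That mechanism drives the first phase of our example. The second phase, in which the safeguard is active forever, needs a different analysis. In [8], global convergence is obtained without the safeguard under further restrictions on the shift.

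Classical methods behave differently. The BFGS method and the restricted Broyden class without DFP converge at least R-linearly under Assumption 1.1 [5], [3]. The DFP method can be slow for a long time on a quadratic if its initial matrix is poor [6]. It was recently shown to fail on certain nonquadratic uniformly convex functions [4]. We know of no earlier lower bound for the methods covered by Theorem 1.1.

Section 2 contains the upper bounds. The example is constructed in Section 3 and carried over to limited memory in Section 4.

## 2 Upper bounds

In this section Assumptions 1.1 and 1.2 hold. In place of (1.4) we require only

$$0\preceq A_+\preceq A^F,\qquad A_+y=\tilde s. \tag{2.1}$$

The positive constants $c,c_0,K_0,K_1$ depend only on $\underline G,\overline G,\underline\mu,\overline\mu,\varepsilon_1,\varepsilon_2$.

The vector $y$ is the product of an averaged Hessian with $s$. Hence $\hat a/b\in[\underline G,\overline G]$ and $b\ge\underline G|s|^2$, and all $\zeta_k$ lie in a fixed interval $[\underline\zeta,\overline\zeta]\subset(0,\infty)$. Since $|\tilde s|^2=|s|^2-\mu(2-\mu)b^2/\hat a\le|s|^2$, we also have $|\tilde s|^2/\tilde b\le K_0$. We write $B=H^{-1}$.

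**Lemma 2.1.** *In every iteration,*

$$f_+-f^\star\le e^{-c_0t}(f-f^\star),\qquad s^TBs\le\frac{tb}{1-\varepsilon_2},\qquad t\ge\frac{1-\varepsilon_2}{\overline G(\overline\zeta+\bar a/\hat a)}.$$

**Proof.** By (1.2), $f-f_+\ge\varepsilon_1t\underline\zeta|g|^2\ge2\varepsilon_1\underline\zeta\,\underline G\,t(f-f^\star)$, which gives the first inequality. The second follows from $s^TBs=-tg^Ts$ and $b\ge-(1-\varepsilon_2)g^Ts$. Combining it with $b^2\le(y^THy)(s^TBs)$ gives $t\ge(1-\varepsilon_2)b/(\zeta\hat a+\bar a)$, and hence the third. $\square$

### 2.1 The rate guaranteed by the safeguard

Part (a) of the next theorem is a quantitative form of the argument in [7].

**Theorem 2.1.** *Let (1.1)–(1.3), (1.5) and (2.1) hold.*

*(a) If $\omega=1$, then*
$$f_{k+1}-f^\star\le(f_1-f^\star)\exp\Big(-c\sum_{l=1}^k1/T_l\Big).$$

*(b) If $0\le\omega<1$ and $C_k=C$, then*
$$f_{k+1}-f^\star\le(f_1-f^\star)\exp\Big(-c\,\frac{1-\omega}{1+C}\,k\Big).$$

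**Proof.** Taking traces, we obtain

$$\operatorname{Tr}A_{k+1}\le\operatorname{Tr}A_k+K_0(1+C_k)-(1-\omega)|A_ky_k|^2/\bar a_k. \tag{2.2}$$

In case (a) this gives $\bar a_k/\hat a_k\le\operatorname{Tr}A_k\le K_0T_k$, and Lemma 2.1 applies.

In case (b) we sum (2.2) and use $\bar a/\hat a\le|Ay|^2/\bar a$ to get

$$\sum_{l\le k}\bar a_l/\hat a_l\le K_0(1+C)k/(1-\omega).$$

Lemma 2.1 then gives $\sum_{l\le k}1/t_l\le K_1(1+C)k/(1-\omega)$. The result follows from $\sum_{l\le k}t_l\ge k^2/\sum_{l\le k}t_l^{-1}$. $\square$

### 2.2 Cases in which no safeguard is needed

The next theorem shows that the restrictions on $\mu$, $\kappa$ and $N$ in our example are needed. Determinants are used in the spirit of [5], [2] and [8].

**Theorem 2.2.** *Let (1.1)–(1.3) and (2.1) hold. Suppose that either (a) $\eta_k\le1$ for all $k$ and $\kappa(2\overline\mu-1)<1$, or (b) $N=2$. Then $f_{k+1}-f^\star\le e^{-c(k-1)}(f_1-f^\star)$.*

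**Proof.** (a) The assumption is equivalent to $\overline\mu\chi/(1-\overline\mu)<1$. Choose $L\ge\overline\zeta$ so large that

$$r\triangleq\frac{\overline\mu\chi}{1-\overline\mu}\sqrt{1+1/(L\underline G)}<1.$$

Put $P=(I+A/L)^{-1}$ and $D_k=\det(I+A_k/L)$. Then $P\preceq I$, $P\preceq LB$ and $PA=L(I-P)$.

Since $\eta\le1$, the matrix $A_+$ is bounded above by the shifted BFGS update

$$A+\frac1{\tilde b^2}(\tilde s,Ay)\begin{pmatrix}\tilde b+\bar a&-\tilde b\\-\tilde b&0\end{pmatrix}(\tilde s,Ay)^T.$$

The matrix $(\tilde s,Ay)^TP(\tilde s,Ay)/L$ has diagonal entries $\tilde s^TP\tilde s/L$ and $\bar a-L(\hat a-y^TPy)$, and off-diagonal entry $\tilde b-\tilde s^TPy$. The determinant formula for a rank-two correction and the Schwarz inequality give

$$\frac{D_+}{D}\le\frac{(\tilde s^TPy)^2+\tilde s^TP\tilde s\,(\tilde b/L+\hat a-y^TPy)}{\tilde b^2}\le\frac{\hat a\,\tilde s^TP\tilde s}{\tilde b^2}\Big(1+\frac1{L\underline G}\Big).$$

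Let $y'$ be the component of $y$ orthogonal to $s$. The Kantorovich inequality $b^2\ge(1-\chi^2)\hat a|s|^2$ gives $|y'|\le\chi|y|$. Moreover $\tilde s=(1-\sigma b/|s|^2)s-\sigma y'$ with $0<\sigma b/|s|^2<1$. Therefore

$$\sqrt{\tilde s^TP\tilde s}\le\sqrt{L\,s^TBs}+\sigma\chi|y|.$$

By Lemma 2.1 we get $\sqrt{D_+/D}\le r+K_1\sqrt t$. Since $D_1=1\le D_{k+1}$, the inequalities between means yield

$$1\le r+K_1\Big(\frac1k\sum_{l\le k}t_l\Big)^{1/2}.$$

Thus $\sum_{l\le k}t_l\ge k(1-r)^2/K_1^2$, and Lemma 2.1 applies.

(b) Let $\theta_k$ be the angle between $s_k$ and $-g_k$. By (1.2), $f-f_+\ge\varepsilon_1(1-\varepsilon_2)|g|^2\cos^2\theta/\overline G$. It therefore suffices to bound $\max(\cos\theta,\cos\theta_+)$ away from zero.

Suppose both cosines are at most $\delta$. From $f_+\le f$ we get $|s|\le2\delta|g|/\underline G$, so $|y|\le2\kappa\delta|g|$. Thus $s$ and $s_+$ are both nearly orthogonal to $g$. As $N=2$, there are unit vectors $u,u_+$ parallel to them with $|u-u_+|=O(\delta)$. But

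$$u^TB_+u=b/|s|^2\ge\underline G,\qquad u_+^TB_+u_+=|B_+u_+|\cos\theta_+\le\delta/\underline\zeta,\qquad\|B_+\|\le1/\underline\zeta,$$

which is impossible for small $\delta$. $\square$

## 3 Slow convergence on a quadratic function

We now consider the hybrid method with constant $\mu\in(1/2,1)$ and with $C_k/T_k\to0$. Fix $\kappa>1/(2\mu-1)$ and put $\chi=(\kappa-1)/(\kappa+1)$. Then

$$\phi\triangleq\frac{\mu\chi}{1-\mu}>1.$$

Our function is

$$f(x)=\tfrac12x^TGx,\qquad G=\begin{pmatrix}\mu&\mu\chi&0\\ \mu\chi&\mu&0\\0&0&1\end{pmatrix}. \tag{3.1}$$

The eigenvalues of $G$ are $\mu(1-\chi)<1<\mu(1+\chi)$, so its condition number is $\kappa$.

The steps will alternate between two nearly conjugate directions close to the plane of the first two coordinates. This resembles the zigzag of steepest descent described by Akaike [1]. Along these directions the trace of $A$ eventually grows as fast as the safeguard permits, while almost all of the error remains in the third coordinate.

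The difficulty is that the two directions drift by about $1/\operatorname{Tr}A_k$ in each step, which is not summable for constant $C$. We cancel this drift by a choice of sign in every fourth line search.

### 3.1 Basic relations

We replace $x,A,H$ by $G^{1/2}x$, $G^{1/2}AG^{1/2}$, $G^{1/2}HG^{1/2}$ and keep the old symbols. Then

$$f=|x|^2/2,\qquad d=-Hx,\qquad H=\zeta G+A,\qquad H_1=G.$$

Superscripts denote coordinates. In iteration $k$ we put $(i,j)=(1,2)$ if $k$ is odd and $(i,j)=(2,1)$ if $k$ is even.

Write $H_kx_k=h_kv_k$, where $|v_k|=1$ and $v_k^{(i)}\ge0$. The update and the safeguard are invariant under a common scaling of $s$ and $y$. We may therefore use

$$\sigma=\frac{\mu}{v^TGv},\quad p=(I-\sigma G)v,\quad\tilde b=1-\mu,\quad\bar a=v^TAv,\quad q=\frac{\bar a}{\tilde b}p-Av,$$

$$A_+=A+\frac{pp^T}{\tilde b}-\frac{Avv^TA}{\bar a}+\frac\eta{\bar a}qq^T. \tag{3.2}$$

Let $\Gamma=\mu(1-\chi^2)G^{-1}$, so that $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{12}=-\chi$. Up to a common factor, the original squared norm is $\langle u\rangle^2=u^T\Gamma u$ and the original trace is $R=\operatorname{Tr}(\Gamma A)$. For $\bar a>0$ and $q\ne0$ the hybrid rule reads

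$$\eta=\min\Big(1,\frac{C(\bar a/\tilde b)\langle p\rangle^2+\langle Av\rangle^2}{\langle q\rangle^2}\Big). \tag{3.3}$$

If $\eta$ equals the second entry of this minimum, then

$$R_+=R+(1+C)\langle p\rangle^2/\tilde b. \tag{3.4}$$

For $v=e_i$ we have $\sigma=1$ and $p=(1-\mu)(e_i-\phi e_j)$. In that case $\langle p\rangle^2/\tilde b$ equals

$$\Delta\triangleq(1-\mu)(1+2\chi\phi+\phi^2)>\Delta_0\triangleq(1-\mu)\phi^2.$$

For $\bar a>0$, the last diagonal entry of (3.2) is

$$(A_+)_{33}=A_{33}+\frac{(p^{(3)})^2}{\tilde b}-z^2+\eta(z-z')^2,\qquad z=\frac{(Av)^{(3)}}{\sqrt{\bar a}},\quad z'=\frac{\sqrt{\bar a}\,p^{(3)}}{\tilde b}, \tag{3.5}$$

where $p^{(3)}=(1-\sigma)v^{(3)}$. The third eigenvalue of $G$ was chosen so that the factor $1-\sigma$ vanishes at $v=e_1$ and $v=e_2$.

We describe the line search by the slopes $\alpha_k=v_k^Tx_k$ and $\beta_k=v_k^Tx_{k+1}$. Prescribing $\beta_k$ is the same as prescribing $t_k=(\alpha_k-\beta_k)/h_k$.

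**Lemma 3.1.** *One has*

$$h_kv_k^Tv_{k-1}=\beta_{k-1},\qquad v_{k-1}^Tx_{k+1}=(1-t_k)\beta_{k-1}. \tag{3.6}$$

*If $x_k\ne0$ and $|\beta_k|\le\varepsilon|\alpha_k|$ with $\varepsilon<1$, then $t_k>0$, and $t_k$ differs from the exact stepsize by a relative error of at most $\varepsilon$. If also $\varepsilon\le\min(\varepsilon_2,1-2\varepsilon_1)$, then (1.2) holds.*

**Proof.** The quasi-Newton condition is $H_kv_{k-1}=v_{k-1}$. Multiplying it by $x_k^T$ gives the first relation. The second follows from $x_{k+1}=x_k-t_kh_kv_k$.

The exact stepsize is $\alpha/h$, which is positive because $h\alpha=x^THx$. We have $t=(1-\beta/\alpha)\alpha/h$. Finally, $g_+^Ts/g^Ts=\beta/\alpha$ and $(f_+-f)/g^Ts=(1+\beta/\alpha)/2$. $\square$

### 3.2 The slow phase

Fix $\varepsilon\in(0,1)$ and put $W=2/\sqrt\varepsilon>2$. Define

$$\xi_k=x_k^{(3)},\qquad X_k=\sqrt{R_k}\,x_k^{(i)}/\xi_k,\qquad Y_k=\sqrt{R_k}\,x_k^{(j)}/\xi_k,\qquad\psi_k=v_k^{(j)}.$$

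Thus $\psi_k$ measures the drift of the direction. Since $i$ and $j$ are exchanged in each step, $\psi_-=v_-^{(i)}$.

In this subsection the constants in $O(\cdot)$, and the meaning of "$\delta$ is small", depend only on $\mu$, $\kappa$ and $W$.

**Lemma 3.2.** *Let $\delta>0$ be small. Suppose that in some iteration $k\ge2$ we have $\xi\ne0$ and*

$$1+C\le\delta^2R,\qquad A_{33}\le\delta^2, \tag{3.7}$$

$$R|\psi_-|\le4W^2,\qquad\sqrt R\,|v_-^{(3)}|\le3W,\qquad|X|,|Y|\in[1/(2W),2W]. \tag{3.8}$$

*Let $|Z|\le W$, and let $x_+$ be the point of the search line with $x_+^{(i)}=Z\xi/\sqrt R$. Then*

*(a) $\sqrt R\,v^{(3)}=1/X+O(\delta)$ and $R(\psi+\psi_-)=Y/X+O(\delta)$;*

*(b) $\sqrt R\,\alpha/\xi=X+1/X+O(\delta)$ and $\sqrt R\,\beta/\xi=Z+1/X+O(\delta)$;*

*(c) $\Delta_0(1+C)\le R_+-R=O(\delta^2R)$ and $(A_+)_{33}\le A_{33}+O(R^{-2})$;*

*(d) $\xi_+\ne0$, $X_+=Y+O(\delta)$ and $Y_+=Z+O(\delta)$.*

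**Proof.** By homogeneity we may take $\xi=1$, so $x=(Xe_i+Ye_j)/\sqrt R+e_3$. Note that $R^{-1/2}\le\delta$ and $\|A\|=O(R)$.

We first estimate the entries of $A$. By (3.8), $v_-^{(j)}=1+O(1/R)$ and $v_-^TGv_-=\mu+O(1/R)$. Hence $\zeta=1+O(1/R)$. Since $v_-^TAv_-=1-\mu$,

$$|A^{1/2}e_j|\le1+\|A\|^{1/2}|e_j-v_-|=O(1).$$

Semidefiniteness of $A$ and the definition of $R$ now give

$$A_{jj}=O(1),\quad A_{ij}=O(\sqrt R),\quad A_{i3}=O(\delta\sqrt R),\quad A_{j3}=O(\delta),\quad A_{ii}=R(1+O(\delta)). \tag{3.9}$$

(a) By (3.9),

$$(Hx)^{(i)}=\sqrt R\,(X+O(\delta)),\qquad(Hx)^{(j)}=O(1),\qquad(Hx)^{(3)}=1+O(\delta).$$

Consequently

$$h=\sqrt R\,(X+O(\delta)),\quad hv^{(3)}=1+O(\delta),\quad\psi=O(R^{-1/2}),\quad v^{(i)}=1+O(1/R).$$

This proves the first claim. In coordinates, the first relation of (3.6) is

$$h\big(v^{(i)}\psi_-+\psi v_-^{(j)}\big)+hv^{(3)}v_-^{(3)}=\big(\psi_-X+v_-^{(j)}Y\big)/\sqrt R+v_-^{(3)}.$$

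The last terms on the two sides differ by $O(\delta/\sqrt R)$. Thus

$$h\big(\psi+\psi_-+O(R^{-3/2})\big)=(Y+O(\delta))/\sqrt R,$$

which gives the second claim. In particular, $\psi=O(1/R)$.

(b) The formula for $\alpha=v^Tx$ follows from (a). Since $x_+=x-(\alpha-\beta)v$, the choice of $x_+$ means that $\alpha-\beta=(X-Z)/(\sqrt R\,v^{(i)})$. This gives the formula for $\beta$.

(c) By (a), $\sigma=1+O(1/R)$. Therefore

$$p=(1-\mu)(e_i-\phi e_j)+O(\delta),\qquad p^{(3)}=O(R^{-3/2}).$$

By (3.9),

$$Av=R(e_i+O(\delta)),\qquad\bar a=R(1+O(\delta)),\qquad q=R(-\phi e_j+O(\delta)). \tag{3.10}$$

As $C\le\delta^2R$, the second entry in (3.3) is $\phi^{-2}+O(\delta)$. So $\eta$ equals this entry, and $1-\eta$ is bounded away from zero. By (3.4), $R_+-R=(1+C)(\Delta+O(\delta))$, which proves the first claim.

In (3.5) we have $z'=O(1/R)$. Maximizing over $z$ gives $-z^2+\eta(z-z')^2\le\eta z'^2/(1-\eta)=O(R^{-2})$, which proves the second claim.

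(d) Since $\alpha-\beta=O(R^{-1/2})$, we have $\xi_+=1+O(1/R)$ and $x_+^{(j)}=Y/\sqrt R+O(R^{-3/2})$. It remains to use $R_+/R=1+O(\delta^2)$ and to exchange $i$ and $j$. $\square$

**Lemma 3.3.** *Let $\delta>0$ be small. Suppose that in some iteration $n\ge2$ we have $\xi_n\ne0$ and*

$$R_n\ge\delta^{-3},\qquad1+C_k\le\delta^2\big(R_n+\Delta_0(T_{k-1}-T_{n-1})\big)\quad\text{for all }k\ge n, \tag{3.11}$$

$$(A_n)_{33}\le\delta^2/2,\qquad R_n|\psi_{n-1}|\le3W^2,\qquad\sqrt{R_n}\,|v_{n-1}^{(3)}|\le3W, \tag{3.12}$$

$$|X_n+W|\le\delta,\qquad|Y_n+W|\le\delta. \tag{3.13}$$

*Then the run can be continued indefinitely so that, for all $k\ge n$,*

$$|\beta_k|\le\varepsilon|\alpha_k|,\qquad R_k\ge R_n+\Delta_0(T_{k-1}-T_{n-1}),\qquad f_{k+1}\ge e^{-4W^2/R_k}f_k. \tag{3.14}$$

**Proof.** We group the iterations into cycles of four, beginning at $k=n,n+4,\dots$. At the start of a cycle put $\nu=1$ if $\psi_{k-1}\ge0$, and $\nu=-1$ otherwise. Let $\nu'$ be the sign used in the previous cycle, with $\nu'=1$ for the first cycle. We take the steps of Lemma 3.2 with the following values of $Z$.

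| iteration | $Z$ | nominal $X$ | nominal $Y$ | nominal $Y/X$ | nominal $Z+1/X$ |
|---|---|---|---|---|---|
| $k$ | $1/W$ | $-W$ | $-\nu'W$ | $\nu'$ | $0$ |
| $k+1$ | $\nu/W$ | $-\nu'W$ | $1/W$ | $-\nu'/W^2$ | $(\nu-\nu')/W$ |
| $k+2$ | $-W$ | $1/W$ | $\nu/W$ | $\nu$ | $0$ |
| $k+3$ | $-\nu W$ | $\nu/W$ | $-W$ | $-\nu W^2$ | $0$ |

We prove by induction that (3.7) and (3.8) hold in every iteration, and that $R_k|\psi_{k-1}|\le3W^2$ at the start of every cycle. Suppose that Lemma 3.2 has been applicable in all preceding iterations from $n$ on.

*The matrix.* Part (c) gives the bound on $R_k$ in (3.14). With (3.11), this gives the first inequality of (3.7). The total increase of $A_{33}$ is at most a constant times

$$\sum_{l\ge0}(R_n+l\Delta_0)^{-2}=O(\delta^3),$$

so $A_{33}\le\delta^2$.

*The iterate.* By part (d), each $Y$ is within $O(\delta)$ of the value of $Z$ one step earlier, and each $X$ is within $O(\delta)$ of the value of $Z$ two steps earlier. For the first values we use (3.13). These errors do not accumulate, because the values of $Z$ are prescribed. Hence $X$ and $Y$ are within $O(\delta)$ of their nominal values, which gives the last condition in (3.8). The second condition in (3.8) follows from parts (a) and (c).

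*The drift.* In each of the first three steps of a cycle, $R|\psi_-|$ increases by at most $1+O(\delta)$. It therefore stays below $3W^2+3+O(\delta)\le4W^2$. Adding the four relations for $\psi+\psi_-$ with alternating signs, we get

$$R_k(\psi_{k+3}-\psi_{k-1})=-\nu Q+O(\delta),\qquad Q=W^2+1+\nu\nu'(1+W^{-2}).$$

Here $W^2-1/4\le Q\le W^2+9/4$. By the choice of $\nu$,

$$R_k|\psi_{k+3}|\le\max(3W^2-Q,\,Q)+O(\delta)\le2W^2+1.$$

Since $R_{k+4}/R_k=1+O(\delta^2)$, we obtain $R_{k+4}|\psi_{k+3}|\le3W^2$. This completes the induction.

By part (b) and the table, $|\beta/\alpha|\le2/(W^2+1)+O(\delta)\le\varepsilon$. Also $R\alpha^2/\xi^2=(W+1/W)^2+O(\delta)\le2W^2$, so

$$\frac{f_+}{f}=1-\frac{\alpha^2-\beta^2}{|x|^2}\ge1-\frac{2W^2}{R}\ge e^{-4W^2/R}.\qquad\square$$

### 3.3 The starting iterations

It remains to reach the slow phase from $A_1=0$. We first compute the matrices that the exact directions $v_k=e_i$ would produce. Define

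$$\rho_2=(1-\mu)(\phi^2-1)>0,\qquad\rho_{k+1}=\min\big(\phi^2\rho_k,\ \rho_k+\Delta(1+C_k)\big). \tag{3.15}$$

**Lemma 3.4.** *If the hybrid update is applied with $v_k=e_i$ for all $k$, then it produces the matrices*

$$A_k^0=I-G+\rho_ke_ie_i^T,\qquad k\ge2.$$

*Moreover $\operatorname{Tr}(\Gamma A_k^0)>\rho_k\ge c_1T_{k-1}$ for some $c_1\in(0,\Delta_0]$ independent of $k$.*

**Proof.** The first update gives $(1-\mu)(e_1-\phi e_2)(e_1-\phi e_2)^T=A_2^0$.

Let $A=A_k^0$ and $v=e_i$. Then $p=(I-G)e_i$, $Av=p+\rho e_i$, $\bar a=1-\mu+\rho$ and $q=-\rho\phi e_j$. The matrix $A_+$ has zero third row and satisfies $A_+e_i=p$. Hence $A_+=I-G+\rho_+e_je_j^T$ for some $\rho_+$, and the $(j,j)$ entry of (3.2) gives

$$\rho_+=\phi^2\rho\,\frac{1-\mu+\eta\rho}{1-\mu+\rho}.$$

This is increasing in $\eta$ and equals $\phi^2\rho$ at $\eta=1$. Since $\operatorname{Tr}(\Gamma A_k^0)=\rho_k+2(1-\mu)+2\mu\chi^2$, relation (3.4) shows that it equals $\rho+\Delta(1+C)$ at the second entry of (3.3). This proves (3.15).

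From $C_k/T_k\to0$ we get $T_k\le\phi^2T_{k-1}$ for all $k\ge k_0$, with some $k_0\ge2$. Choose $c_1\in(0,\Delta_0]$ such that $\rho_k\ge c_1T_{k-1}$ for $k\le k_0$. By (3.15), this inequality persists for all $k$. $\square$

The exact line search along $e_1$ and $e_2$ would solve the planar problem in two steps. Very small line search errors keep the alternation going for as long as we wish.

**Lemma 3.5.** *For every $n\ge4$ there are starting points and stepsizes $t_1,\dots,t_{n-1}$, depending on a small parameter $\lambda>0$, such that $\xi_n\ne0$ and, as $\lambda\to0$,*

$$\beta_k/\alpha_k\to0\ \ (k<n),\qquad A_n\to A_n^0,\qquad\psi_{n-1},\,v_{n-1}^{(3)}\to0,\qquad X_n,\,Y_n\to-W.$$

**Proof.** In this proof $n$ is fixed and all estimates refer to $\lambda\to0$. Take

$$x_1=G^{-1}e_1+\lambda^{n-2}e_3,$$

$$\beta_k=\lambda^k\ \ (k\le n-3),\qquad\beta_{n-2}=b'\lambda^{n-2},\qquad\beta_{n-1}=b''\lambda^{n-2}.$$

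The constants $b',b''$ will be chosen at the end. Put

$$t_1^0=\frac1{\mu(1-\chi^2)}>1,\qquad t_k^0=\frac1{1+\rho_k}<1\ \ (k\ge2),\qquad\pi_k=\prod_{l<k}(1-t_l^0)\ne0.$$

We claim that for $2\le k\le n$,

$$A_k\to A_k^0,\qquad v_{k-1}\to e_j,\qquad(A_k)_{33}=o(\lambda^{2(n-k)}),\qquad\lambda^{2-n}\xi_k\to\pi_k, \tag{3.16}$$

and that for $2\le k\le n-1$,

$$\lambda^{2-k}x_k\to a_ke_i\quad\text{with some }a_k\ne0. \tag{3.17}$$

In the first step, $H_1x_1=e_1+\lambda^{n-2}e_3$. Thus $v_1\to e_1$, $\beta_1/\alpha_1\to0$, $t_1\to t_1^0$ and $p_1^{(3)}=o(\lambda^{n-2})$. Moreover $\xi_2=(1-t_1)\lambda^{n-2}$ and $x_2\to-\chi t_1^0e_2$. So both claims hold for $k=2$.

Suppose they hold for some $k\le n-1$. Then $\zeta_k\to1$ and $H_k\to I+\rho_ke_ie_i^T$. Hence

$$v_k\to e_i,\qquad\lambda^{2-k}\alpha_k\to a_k,\qquad\lambda^{2-k}h_k\to(1+\rho_k)a_k.$$

Since $\beta_k=o(\lambda^{k-2})$, we obtain $\beta_k/\alpha_k\to0$ and $t_k\to t_k^0$. The update (3.2)–(3.3) is continuous at $(A_k^0,e_i)$, because $\bar a>0$ and $q\ne0$ there. Thus $A_{k+1}\to A_{k+1}^0$.

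By semidefiniteness, $(A_k)_{31}$ and $(A_k)_{32}$ are $o(\lambda^{n-k})$. With (3.17) this gives $(H_kx_k)^{(3)}=\xi_k(1+o(1))$. Therefore

$$\lambda^{2-n}\xi_{k+1}\to\pi_{k+1},\qquad v_k^{(3)}=O(\lambda^{n-k}),\qquad p_k^{(3)}=o(\lambda^{n-k}).$$

In (3.5) we have $z^2\le A_{33}$, so $(A_{k+1})_{33}=o(\lambda^{2(n-k)})$. This proves (3.16) for $k+1$.

By (3.6), the point $x_{k+1}$ solves the system

$$v_{k-1}^Tx_{k+1}=(1-t_k)\beta_{k-1},\qquad v_k^Tx_{k+1}=\beta_k,\qquad e_3^Tx_{k+1}=\xi_{k+1},$$

whose rows tend to $e_j^T,e_i^T,e_3^T$. If $k\le n-2$, the last two right-hand sides are $O(\lambda^k)$. Then $\lambda^{1-k}x_{k+1}\to(1-t_k^0)e_j$, which is (3.17) for $k+1$.

For $k=n-1$ the same system gives

$$\lambda^{2-n}x_n\to(1-t_{n-1}^0)b'e_j+b''e_i+\pi_ne_3.$$

Neither $\pi_n$ nor the limit of $R_n$ depends on $b'$ and $b''$. We can therefore choose nonzero $b',b''$ such that $X_n,Y_n\to-W$. $\square$

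### 3.4 The lower bound

**Theorem 3.1.** *Let $\mu\in(1/2,1)$, $\kappa>1/(2\mu-1)$ and $0<\varepsilon\le\min(\varepsilon_2,1-2\varepsilon_1)$. Let $C_k\ge0$ satisfy $C_k/T_k\to0$. Apply the hybrid method with $\mu_k=\mu$, $\zeta_1=1$ and $A_1=0$ to the quadratic function (3.1).*

*Then there are a starting point and stepsizes, satisfying (1.2) and $|g_{k+1}^Td_k|\le\varepsilon|g_k^Td_k|$, such that for some $c'>0$ and all $k\ge1$,*

$$f_{k+1}-f^\star\ge c'(f_1-f^\star)\exp\Big(-K\sum_{l=1}^k\frac1{T_l}\Big),\qquad K=\frac{32(1-\mu)}{\varepsilon\mu^2\chi^2}. \tag{3.18}$$

*The factor $c'$ may depend on $\mu,\kappa,\varepsilon$ and the sequence $C_k$.*

**Proof.** Fix $\delta$ small enough for Lemma 3.3. Since $T_k\to\infty$ and $(1+C_k)/T_{k-1}\to0$, we can choose $n\ge4$ such that

$$c_1T_{n-1}\ge\delta^{-3},\qquad1+C_k\le\delta^2c_1T_{k-1}\quad\text{for all }k\ge n.$$

Perform the first $n-1$ iterations as in Lemma 3.5. For small $\lambda$, these steps satisfy $|\beta_k|\le\varepsilon|\alpha_k|$, and (3.12) and (3.13) hold. Also $R_n\ge c_1T_{n-1}$ by Lemma 3.4. As $c_1\le\Delta_0$, this implies (3.11).

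Continue the run by Lemma 3.3. All steps are admissible by Lemma 3.1. By (3.14), $R_k\ge\Delta_0T_k/2$ for all large $k$. For these $k$,

$$f_{k+1}\ge f_k\exp\Big(-\frac{8W^2}{\Delta_0T_k}\Big)=f_k\exp\Big(-\frac K{T_k}\Big).$$

The finitely many remaining iterations are absorbed in $c'$. $\square$

For $N>3$ it suffices to extend $G$ by a unit matrix and $x_1$ by zeros.

**Corollary 3.1.** *Let $N\ge3$, let $\mu\in(1/2,1)$ be constant and let $\kappa>1/(2\mu-1)$. Consider all functions satisfying Assumption 1.1 with $\overline G/\underline G\le\kappa$, all starting points and all stepsizes satisfying (1.2).*

*(a) For $C_k=C$, every run of the hybrid method satisfies $f_k-f^\star=O(k^{-c/(1+C)})$, with $c$ from Theorem 2.1. Some run on a quadratic function has $f_k-f^\star$ bounded below by a positive multiple of $k^{-K/(1+C)}$. Neither $c$ nor $K$ depends on $C$.*

*(b) If $C_k/T_k\to0$, then every run of the hybrid method satisfies $\liminf|g_k|=0$ if and only if $\sum1/T_k=\infty$.*

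*(c) For every $\omega>1$ there are a constant $C$ and a run of (1.1)–(1.4) on a quadratic function, with $\eta_k\in[0,1]$, that satisfies (1.5) with $C_k=C$ and has $\inf|g_k|>0$.*

**Proof.** Parts (a) and (b) follow from Theorems 2.1(a) and 3.1.

For (c), take the run of Theorem 3.1 with $C_k=k$. Then $\sum1/T_k<\infty$, so $\inf|g_k|>0$. By (3.10), the ratio of $C_k(\bar a_k/\tilde b_k)|\tilde s_k|^2$ to $|A_ky_k|^2$ is $O(k/R_k)$, which tends to zero by (3.14). It is thus at most $\omega-1$ from some index $k_1$ on. Hence the same run satisfies (1.5) with the given $\omega$ and the constant $C=k_1$. $\square$

For example, the hybrid method remains globally convergent with $C_k=\log k$, but not with $C_k=(\log k)^{r}$ for any $r>1$.

## 4 Limited-memory methods

Theorem 4.2 of [7] transfers the safeguard to three methods that store $A=UU^T$, where $U$ has $m$ columns. We recall them in the original variables. The first $m$ iterations use (1.4). Afterwards put

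$$\bar\delta=\bar a\,g^TAg-(y^TAg)^2.$$

If $\bar\delta>0$, define

$$u=\frac{\bar aAg-(y^TAg)Ay}{\sqrt{\bar a\bar\delta}},\qquad w=\sqrt{\eta/\bar a}\;q,\qquad M=uu^T+ww^T.$$

Then $My=0$. Also $M\preceq A^F$, because $A-Ayy^TA/\bar a-uu^T$ is a Schur complement of a positive semidefinite matrix. The three methods set

$$A_+=A^F-M+rr^T,$$

where $r$ is a combination of $u$ and $w$ whose coefficients have squares summing to one. If $\bar\delta=0$, they use a fallback update bounded above by the one with $\eta=0$.

Since $rr^T\preceq M$, all three methods satisfy (2.1), and Theorems 2.1 and 2.2 apply to them. In particular, taking $\omega<1$ with constant $C$ makes them linearly convergent, at a rate independent of $m$ and $N$.

In the method nearest to the shifted Broyden class (NSBC in [7]), $rr^T$ is the best rank-one approximation of $M$. For this method the lower bound also carries over.

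**Theorem 4.1.** *For every $m\ge2$, Theorem 3.1 remains true for the method NSBC with $\eta_k$ chosen by the hybrid rule in all iterations.*

**Proof.** We repeat the construction of Section 3. We must check in each iteration $k>m$ that $\bar\delta>0$ and that the discarded matrix $D=M-rr^T$ is negligible.

*The discarded matrix.* Suppose that $\bar\delta>0$. Then $D\succeq0$, $Dy=0$, and $\operatorname{Tr}D$ is the second eigenvalue of $M$. In both phases $y$ is nearly orthogonal to $e_3$. The minimax principle, applied to $\operatorname{span}\{y,e_3\}$, gives

$$\operatorname{Tr}D\le\frac{M_{33}}{1-(y^{(3)})^2/|y|^2}\le2A^F_{33}.$$

The entry $A^F_{33}$ is not affected by the change of variables in Section 3.1. Thus $D\to0$ in Lemma 3.5, and $D=O(\delta^2)$ in Lemma 3.2.

Subtracting $D$ preserves the quasi-Newton condition and does not increase $A_{33}$. In Lemma 3.2 it leaves the relation $R_+-R=(1+C)(\Delta+O(\delta))$ valid. Both lemmas therefore keep their conclusions.

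It remains to exclude $\bar\delta=0$. In the variables of Section 3.1, this equality means that $Ax'=0$, where $x'=x-\gamma v$ and $\gamma=v^TAx/\bar a$.

*The slow phase.* Take $\xi=1$. By (3.9) and (3.10), the $i$-th coordinate of $Ax'=0$ would give $\gamma=(X+O(\delta))/\sqrt R$. We have $Av_-=p_-=(1-\mu)(e_j-\phi e_i)+O(\delta)$ and $p_-^{(3)}=O(R^{-3/2})$. Hence

$$v_-^TAx'=\big((1-\mu)Y+O(\delta)\big)/\sqrt R\ne0,$$

which is a contradiction.

*The starting iterations.* Here $3\le k\le n-1$. The leading $2\times2$ block of $A_k^0$ has determinant $(1-\mu)(\rho_k-\rho_2)>0$, and the third row of $A_k^0$ is zero. By (3.16) and (3.17), $\gamma/h_k\to t_k^0<1$, and the third coordinate of $x'$ is $O(\lambda^{n-2})$.

If $A_kx'=0$ held for arbitrarily small $\lambda$, the first two coordinates of $x'$ would be $o(\lambda^{n-2})$ along these values. Then $v_{k-1}^Tx'=o(\lambda^{n-2})$. But (3.6) gives

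$$v_{k-1}^Tx'=\beta_{k-1}(1-\gamma/h_k),$$

which is of exact order $\lambda^{k-1}$, with $k-1\le n-2$. This contradiction shows that $\bar\delta>0$ for small $\lambda$. $\square$
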